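# Among positive power scalings, only the square root makes the first-order Coleman–Li method for linear $\ell_1$ problems globally convergent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order affine scaling method of Coleman and Li for the linear $\ell_1$ problem scales by the square roots of the absolute residuals, and it converges on nondegenerate problems. Its authors left open whether the customary scaling $\mathrm{diag}\{|r_i|\}$ also gives a globally convergent method. We show that it does not, and that no other positive power does. For every $p>0$ with $p\ne1$ and every fixed line search parameter $\tau\in(0,1)$, we construct a nonempty open set of primal and dual nondegenerate problems on which the method with scaling $\mathrm{diag}\{|r_i|^{p/2}\}$, started at or near the least squares solution, converges to a nonoptimal vertex. The dimension depends on $p$ and $\tau$. For the customary scaling and $\tau<2/3$, three variables suffice.

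*Key words:* Linear $\ell_1$ estimation, affine scaling method, global convergence, counterexample, periodic orbit.

## 1. Introduction

Given an $n\times m$ matrix $A$ of rank $n<m$ and a vector $b$, the linear $\ell_1$ problem is

$$\min_{x\in\mathbb R^n}\ \psi=\sum_{i=1}^m|r_i|,\qquad r=b-A^{\mathrm T}x. \tag{1}$$

Algorithm 1 of Coleman and Li [4] combines a scaled steepest descent direction with a line search that may cross the hyperplanes $r_i=0$. With the scaling $D=\mathrm{diag}\{|r_i|^{1/2}\}$, they prove convergence to the solution under primal and dual nondegeneracy. Affine scaling for linear programming [5, 15] would suggest $D=\mathrm{diag}\{|r_i|\}$ instead. Whether this choice is globally convergent is left open in [4, Section 2, Remark (2)], and we know of no later answer.

Results on linear programming suggest that it should be. There, affine scaling converges for every step fraction on nondegenerate problems [15], and for fractions up to $2/3$ on degenerate ones [14]. Other powers of the scaling also have convergence theories [11, 13]. The counterexamples of Mascarenhas [8] and of Terlaky and Tsuchiya [12] need both degeneracy and long steps. Failures are also known for semidefinite affine scaling [10], for a smoothed reweighted least squares method [1], and for gradient and quasi-Newton methods on nonsmooth functions [2, 16]. None of these concerns the iteration studied here.

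In this paper we show that the exponent in [4] cannot be changed at all. With any other positive exponent and any fixed step fraction, the method converges to a nonoptimal vertex on an open set of nondegenerate problems and starting points (Theorem 8). Thus neither shorter steps nor a small random perturbation of the data restores the guarantee.

Like the examples in [6, 8, 16], ours rest on orbits that repeat up to scale. We make these orbits attracting by sending coordinates through the critical point of a one-dimensional map. This device is standard in dynamics [9]; see [3] for another connection between such maps and affine scaling.

### 1.1. Notations and definitions

As in [4], problem (1) is *primal nondegenerate* if at every point the columns of $A$ with zero residual are linearly independent. It is *dual nondegenerate* if every solution of $A\lambda=0$ has at most $m-n$ components of modulus one. *Nondegenerate* means both. This holds outside a proper algebraic subset of the data.

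A superscript $+$ marks the next iterate. We write $X\asymp Y$ if $X/Y$ stays between two positive constants, and we put $\operatorname{osc}y=\max y_i-\min y_i$. Throughout, $q=p-1$ and

$$f(z)=z|1-z|^{q},\qquad \mu(z)=\frac{zf'(z)}{f(z)}=\frac{1-pz}{1-z},\qquad f_0=f(1/p).$$

### 1.2. The method with a general exponent

Fix $p>0$ and $0<\tau<1$, and start from a point with no zero residual.

**Algorithm $(p,\tau)$.**

*Step 1.* Set $g=\operatorname{sgn}(r)$ and $D=\mathrm{diag}\{|r_i|^{p/2}\}$.

*Step 2.* Compute $d=-D^2(g-\lambda)$, where $\lambda$ is determined by $A\lambda=0$ and $d\in\operatorname{range}(A^{\mathrm T})$.

*Step 3.* Among the positive breakpoints $-r_i/d_i$, let $\alpha_*$ minimize $\psi$ along $d$. Let $\alpha_\sharp$ be the preceding positive breakpoint, or $0$ if there is none. Set $\alpha=(1-\tau)\alpha_\sharp+\tau\alpha_*$ and $r^+=r+\alpha d$.

Algorithm 1 of [4] is the case $p=1$, and the customary scaling is $p=2$.

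**Definition 1.** The pair $(p,\tau)$ *fails in dimension $n$* if there is a nonempty open set of nondegenerate data $(A,b)$, with $m=n+2$, for each of which Algorithm $(p,\tau)$ converges to a nonoptimal vertex from every start in a neighbourhood of the least squares solution.

## 2. A local model

From now on $p\ne1$. Consider a vertex at which the first $n$ residuals vanish, and use them as coordinates. A hat denotes the first $n$ components of a vector. We write the other residuals as

$$r_j=s_j-v_j^{\mathrm T}\hat r,\qquad s_j>0,\quad j>n. \tag{2}$$

Put $\bar\lambda=\sum_{j>n}v_j$ and $c_i=1-g_i\bar\lambda_i$. Near the vertex, $\psi$ equals a constant plus $\sum_{i\le n}c_i|r_i|$. A change in the sign of $r_i$ replaces $c_i$ by $2-c_i$. Hence the vertex is not optimal if some $c_i>2$.

Step 2 gives

$$\hat\lambda=\bar\lambda-\sum_{j>n}r_j^{-p}\,v_jv_j^{\mathrm T}\hat d=\bar\lambda+O(\pi),\qquad \pi=\max_{i\le n}|r_i|^p. \tag{3}$$

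So the $i$th breakpoint is $1/\tilde u_i$, where $\tilde u_i=\tilde c_i|r_i|^q$ and $\tilde c_i=1-g_i\lambda_i=c_i+O(\pi)$. If the $c_i$ are positive and the first $n$ residuals are small and comparable, then the positive breakpoints of the other residuals are much larger and play no part.

The *model* replaces $\tilde u_i$ by $u_i=c_i|r_i|^q$. With $z_i=\alpha u_i$, a step is

$$r_i^+=(1-z_i)r_i,\qquad \alpha u_i^+=\kappa_if(z_i),\qquad \kappa_i=\begin{cases}1,&z_i<1,\\(2-c_i)/c_i,&z_i>1.\end{cases} \tag{4}$$

Let $z_*$ be the largest $z_i$ below $1$, and let $z_\sharp$ be the smallest above $1$ (or $\infty$ if there is none). The steplength rule becomes

$$\frac{1-\tau}{z_\sharp}+\frac{\tau}{z_*}=1. \tag{5}$$

Index $i$ *crosses* if $z_i>1$, and it *stops* the step if $z_i=z_*$. It is *behind* index $i'$ if $u_i<u_{i'}$. A step is *plain* if nothing crosses, in which case $z_*=\tau$.

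The slope of the objective at the end of the step is

$$\Sigma=\sum_{z_i>1}c_i(2-c_i)|r_i|^p-\sum_{z_i<1}c_i^2|r_i|^p. \tag{6}$$

Passing breakpoint $i$ raises the slope by the *jump* $2c_i|r_i|^p$.

Perturb each $\log u_i$ by $y_i$, and let $-a$ be the resulting change of $\log\alpha$. To first order, (4) and (5) give

$$a=\omega\min_{z_i=z_\sharp}y_i+(1-\omega)\max_{z_i=z_*}y_i,\qquad y_i^+=a+\mu(z_i)(y_i-a), \tag{7}$$

where $\omega=(1-\tau)/z_\sharp$. If $z_i=1/p$, then $y_i^+=a$, and we say that $i$ is *reset*.

A *cycle* is a solution of (4) and (5), with all $c_i^k>0$ and $z_i^k\neq1$, such that $\hat r^{k+K}=\sigma\hat r^k$ for some period $K$ and some $\sigma\in(0,1)$.

A *group* is a set of indices that never cross and always have equal $u_i$. Its *multiplier* is the product of $|\mu(z_i)|$ over a period. If the multiplier exceeds $\sigma^p$, we may designate two members as *guards* and call the other members *guarded*.

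**Definition 2.** A cycle is a *trap* if the following hold.

- (T1) Some $c_i>2$.
- (T2) At every step $\Sigma<0$, and $\Sigma+2c_i|r_i|^p>0$ for each stopping index $i$ that is not guarded.
- (T3) Solutions of (7) satisfy $\operatorname{osc}y^k\le C\vartheta^k\operatorname{osc}y^0$, for constants $C$ and $\vartheta<1$.

**Lemma 1.** *If there is a trap with $n$ indices, then $(p,\tau)$ fails in dimension $n$.*

**Proof.** Consider data (2) with $s_j\ge\frac12$, bounded $v_j$, and $\bar\lambda$ within $\eta$ of its value in the trap. Let $y_i^k$ be the logarithm of the ratio of $u_i^k$ in the actual run to $u_i^k$ in the trap.

Suppose that the signs agree with those of the trap and that $\operatorname{osc}y$, $\pi$ and $\eta$ are small. Suppose also that each guarded $\tilde u_i$ lies strictly between those of its guards. Then, among the indices that do not cross in the trap, the first breakpoint belongs to a stopping index that is not guarded. By (T2) this breakpoint is the unique optimal one. So the same indices cross as in the trap, and $y^+$ is given by (7) up to $O((\operatorname{osc}y)^2+\pi+\eta)$.

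The map (7) is Lipschitz and commutes with adding a constant to $y$. Choose a multiple $T$ of $K$ with $C\vartheta^T\le\frac14$. Over each block of $T$ steps we obtain

$$\operatorname{osc}y^{k+T}\le\tfrac14\operatorname{osc}y^k+O\big((\operatorname{osc}y^k)^2+\pi^k+\eta\big).$$

Fix a small $\delta$. Let $\operatorname{osc}y^0<\delta$, and let $\pi^0$ and $\eta$ be sufficiently small relative to $\delta$. As long as the guarded indices stay between their guards, induction gives $\operatorname{osc}y^k=O(\delta)$, and each period multiplies $\pi$ by $\sigma^p+O(\delta)$.

Now let $\Delta=y_{i'}-y_i$, where $i'$ guards $i$. Neither index crosses, so the mean value theorem gives

$$\Delta^+=(\mu(z_i)+O(\delta))\Delta+O(\pi).$$

The multiplier exceeds $\sigma^p$. Hence, for large $C'$, an inequality $|\Delta|\ge C'\pi$ at the start of one period implies the same inequality at the start of the next. Within the period $|\Delta|/\pi$ remains large, and $\Delta$ changes sign exactly when $\mu(z_i)<0$.

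Start the two guards of each group at $y=\pm\delta/3$ and all other indices at $y=0$, and then scale $\hat r^0$ down. The two differences belonging to a guarded index keep opposite signs forever, and they dominate the errors $\log(\tilde u_i/u_i)=O(\pi)$. This completes the induction. Thus $\hat r^k\to0$, and the limit is not optimal by (T1).

Finally, take $v_{n+1}=2\bar\lambda-\hat r^0$ and $v_{n+2}=\hat r^0-\bar\lambda$. Choose the $s_j$ so that $r_{n+1}^0=1$ and $r_{n+2}^0=2$. Then $\hat r^0=\sum_{j>n}r_j^0v_j$, which is the normal equation for least squares. All conditions used above persist under small changes of $A$, $b$ and the start. Intersecting with the open dense set of nondegenerate data gives the result. □

We shall build cycles by prescribing the steplengths first. They come in *rounds*, each round being the previous one multiplied by a constant $R$.

A *track* of length $J$ is a solution of (4) for one index whose sign and $z$-values repeat after $J$ rounds. Its crossing factors alternate between $\kappa$ and $1/\kappa$. Any $\kappa>0$ is available, by taking $c=2/(1+\kappa)$. One *copy* of the track consists of $J$ indices, one for each shift by whole rounds. Finitely many copies form a cycle if (5) holds at every step and $R^{-1/q}<1$.

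## 3. The case $p<1$

**Lemma 2.** *If $p<1$ and $\tau<\frac12$, then $(p,\tau)$ fails in dimension $2$.*

**Proof.** Take $c_1=1$, $c_2>2$, and the constant values $z_1=2-2\tau$ and $z_2=2\tau$. Then (5) holds, and both residuals shrink in modulus by $1-2\tau$ at each step. This is a cycle with $K=2$.

In (7) we have $\omega=\frac12$, so $y_1-y_2$ is multiplied by $\frac12(\mu(z_1)+\mu(z_2))=p$. This proves (T3).

Since $|r_1/r_2|=(c_2z_1/z_2)^{1/q}<1$, we have $\Sigma=-(1-\Pi)c_2^2|r_2|^p$, where $\Pi$ has a limit in $(0,1)$ as $c_2\downarrow2$. For $c_2$ near $2$ we therefore have $0<(1-\Pi)c_2<2$, which is (T2). Apply Lemma 1. □

For larger $\tau$ we insert a short step between the long ones. It shrinks the crossing residuals and hardly affects the residual with $c>2$.

**Lemma 3.** *If $p<1$ and $\tau\ge\frac12$, then $(p,\tau)$ fails in some dimension.*

**Proof.** A round consists of an odd step and an even step, of lengths $1$ and $h$ after normalization. At the odd step let $z_\sharp=\bar z$ be slightly less than $1/p$, and let $z_*=\zeta$ be given by (5). At the even step let $z_*=1-\varepsilon$, and let $z_\sharp=z_0$ be given by (5). Put

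$$s=(1-\zeta)(1-hf(\zeta)),\qquad R=s^{1-p}.$$

A track of length $J$ with an even number of crossings closes if the product of its values $|1-z|$ is $s^J$. We use four tracks.

*Track B* has length one, $z$-values $\zeta$ and $hf(\zeta)$, and $c_B>2$.

*Track G* has length one and $z$-values $\bar z$ and $1+s/(\bar z-1)$. These determine its factor $\kappa\asymp1/h$ at the odd step.

*Track S* has length two and $\kappa=(1-\varepsilon)/(hf_0)$. Its $z$-values are

$$1/p,\qquad 1-\varepsilon,\qquad z_3=Rf(1-\varepsilon)/h,\qquad z_4=hf(z_3)/\kappa.$$

Put $h=t\varepsilon^p$ with $t\asymp1$. Then $\varepsilon z_3=R(1-\varepsilon)/t$ and $z_4\asymp\varepsilon^p$. The closing condition is

$$(1/p-1)\,\varepsilon\,(z_3-1)(1-z_4)=s^2.$$

As $\varepsilon\to0$ it tends, together with its derivative in $t$, to an equation $C_1/t=C_2$ with positive constants. So it determines $t\asymp1$ continuously for small $\varepsilon$.

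*Track H* crosses at every step. We construct it backwards from the value $z_0$ at an even step. If the preceding value is $v=z_{-1}$, then the factor $\kappa$ at odd steps and the value $z_{-2}$ satisfy

$$h\kappa f(v)=z_0,\qquad f(z_{-2})=z_0(v-1)^{1-p}/R.$$

On $[1/p,\infty)$ the function $f$ increases from $f_0$ to $\infty$. Let $v\ge1/p$ be the smallest number for which the last right-hand side is at least $f_0$, and take all preimages in $[1/p,\infty)$. Then $z_{-1}=1/p$ or $z_{-2}=1/p$.

Since $z_{-2}>z_0$, monotonicity shows that all further preimages exist and that $z_{-i-2}>z_{-i}$. The growth is at least geometric, because

$$z_{-i-2}/z_{-i}=R^{-1}\big[(z_{-i-2}-1)(z_{-i-1}-1)\big]^{1-p}$$

increases when $i$ increases by two. The track closes if $Rf(z_0)/(h\kappa)=z_{1-2J}$. For a given $\varepsilon$ the right side is the larger when $J$ is large. For that $J$, as $\varepsilon\to0$, the left side tends to infinity and the right side stays bounded. So the track closes for arbitrarily small $\varepsilon$.

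Take $N$ copies of $G$ and one copy of each other track. This is a cycle satisfying (T1).

*Slopes.* On $G$, $S$ and $H$ we have $c(2-c)\asymp h$ and $|r|=O(h^{1/(1-p)})$. By the geometric growth along $H$, the total contribution of $S$ and $H$ to (6) tends to zero with $\varepsilon$. The contribution of $B$ is of order one.

Let $N$ be the largest integer for which $\Sigma<0$ at the even step. One copy of $G$ contributes $\asymp h\cdot h^{p/(1-p)}$, whereas the stopping index of $S$ has jump $\asymp h^{p/(1-p)}$. So (T2) holds at this step, and the contributions of $G$ and $B$ cancel up to $o(1)$.

At the odd step it follows that $\Sigma=-(1-\Pi+o(1))c_B^2|r_B|^p$, where

$$\Pi=\Big(\frac{1-\zeta}{\bar z-1}\Big)^p=\Big(\frac{(1-\tau)\zeta}{\tau\bar z}\Big)^p\in(0,1).$$

Fixing $2<c_B<2/(1-\Pi)$ in advance gives (T2) here too.

*Stability.* Each round multiplies the differences between copies of $G$ by a factor that tends to zero as $\bar z\to1/p$. These differences contribute only geometrically decaying terms, so we may treat $G$ as one index.

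Let $a_0,a_1,a_2$ be the values of $a$ at consecutive even, odd and even steps. Just before the last of these, the resets give

$$y_S=a_1,\qquad y_H=a_1+\mu(v)(a_0-a_1)$$

for the two indices that determine the step. Let $\delta=y_G-y_B$ before the odd step, and let $\xi=(a_2-a_1)/\omega_0$, where $\omega_0=(1-\tau)p$. Then $(\delta,\xi)$ obeys a linear recursion from round to round.

We compute its limit as $\varepsilon\to0$ and then $\bar z\to1/p$. In the limit, $\omega=\omega_0$ and $\mu(\zeta)=1/(1-\tau)$ at the odd step. At the even step $\omega=1-\tau$, and $G$ has $z=1/(1-\omega_0)$. So the round ends with $y_B=a_1-p\delta$ and $y_G=a_1+(1-p)\xi$. Substitution in (7) gives

$$\begin{pmatrix}\delta\\ \xi\end{pmatrix}\mapsto\begin{pmatrix}p&1-p\\ \mu(v)(1-\omega_0)&\mu(v)\omega_0\end{pmatrix}\begin{pmatrix}\delta\\ \xi\end{pmatrix}.$$

Since $0\le\mu(v)<p$, the square of this nonnegative matrix has row sums below one. Thus, for parameters near the limit, $\delta$, $\xi$ and the increments of $a$ decay geometrically. Every index of $S$ and $H$ is reset periodically, so its $y-a$ is a bounded combination of recent increments of $a$. This proves (T3), and Lemma 1 applies. □

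## 4. The case $p>1$: short steps

**Lemma 4.** *If $p>1$ and $\tau<2/(p+1)$, then $(p,\tau)$ fails in dimension $3$.*

**Proof.** Take positive residuals, any $c_3>2$, and $c_1,c_2\in(0,1)$ with

$$2c_i^{-1/q}>\sum_{j=1}^3c_j^{1-1/q},\qquad i=1,2. \tag{8}$$

Equal and small $c_1,c_2$ will do. Let $u_1=u_2=u_3$ and take plain steps, so that $\sigma=1-\tau$. By (8), indices 1 and 2 satisfy (T2). Condition (T3) holds because $|\mu(\tau)|<1$.

Put $\nu=\mu(\tau)/\sigma^p$. If $|\nu|>1$, then indices 1 and 2 can guard index 3, and Lemma 1 applies.

Suppose $|\nu|\le1$. The proof of Lemma 1 still applies if we can keep $\Delta=\log(\tilde u_1/\tilde u_3)$ positive. While this holds nothing crosses, so $\eta$ does not enter the recursion for $y$, and $\operatorname{osc}y^k$ decays geometrically. We have

$$\Delta^+=\log\frac{f(\alpha\tilde u_1)}{f(\alpha\tilde u_3)}+\chi^+-\chi,\qquad \chi=\log\frac{\tilde c_1c_3}{c_1\tilde c_3}.$$

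By (3), $\chi=-(\phi+O(\operatorname{osc}y+\|\hat r\|))\,r_3^p$, where $\phi$ depends continuously on the data.

If all the $v_j$ are multiples of $\bar\lambda$, then $\tilde c-c$ is a positive multiple of $(\bar\lambda^{\mathrm T}\hat d)\bar\lambda$. In that case $\phi$ is a positive multiple of

$$(c_1^{-1}-c_3^{-1})\sum_{j=1}^3(1-c_j)c_j^{-1/q},$$

which is positive by (8). The data used in Lemma 1 are arbitrarily close to this case, so $\phi>0$ for them.

The quotient $X=\Delta/r_3^p$ therefore satisfies

$$X^{k+1}=(\nu+\eta_k)X^k+\phi'+\eta_k',\qquad \phi'=\phi(\sigma^{-p}-1)>0,$$

where $\sum_k(|\eta_k|+|\eta_k'|)=O(\operatorname{osc}y^0+\|\hat r^0\|)$ is as small as we please. If $\nu=1$, a positive $X$ stays positive. If $-1\le\nu<1$, a sequence starting near $\phi'/(1-\nu)>0$ stays near that value. Either initial condition is open and can be met with $\operatorname{osc}y^0$ and $\hat r^0$ arbitrarily small. □

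**Example.** The same proof applies with one inactive residual. For $L>1$, the problem

$$\min_x\ |x_1|+|x_2|+|x_3|+\big|1-\tfrac12x_1-\tfrac23x_2+Lx_3\big|$$

is nondegenerate, and $c=(\frac12,\frac13,1+L)$ satisfies (8) for $p=2$. So for each $\tau<2/3$, the customary scaling leads to $x=0$ from an open set of starts. The value there is $1$, while the minimum is $1/L$.

## 5. The case $p>1$: long steps

Now let $p>1$ and $\tau\ge2/(p+1)$, so that $\tau>1/p$. Plain steps no longer contract a group that stops them. We restore contraction by making the group pass close to $z=1/p$ once every two rounds.

Let $F$ be the inverse of $f$ on $[0,1/p]$, and put

$$\tau'=F(f(\tau)),\quad \rho=(1-\tau)^{-q},\quad \Omega=\frac{f_0}{f(\tau)}>1,\quad w=\tau+\frac{1-\tau}{\Omega},\quad \beta=\frac pq.$$

We have $\tau/(\tau'\Omega)=\tau(1-\tau')^q/f_0>p\tau\ge(1-\frac1{2\beta})^{-1}$ and $p=(1-\frac1\beta)^{-1}$. Hence

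$$(\tau/\tau')^\beta>\mathrm e^{1/2}\,\Omega^\beta>\tfrac32\Omega^\beta,\qquad p^\beta\ge\mathrm e. \tag{9}$$

To *pull back* a value $u^+$ through a step of length $\alpha$ means to take $u=F(\alpha u^+)/\alpha$. This is always possible for a value that is behind the stopping index after the step, and it then gives $z\le\tau'$. The ratio of $u$ to that of the stopping index is multiplied by

$$\Big(\frac{1-z_*}{1-z}\Big)^q\le\Big(\frac{1-\tau}{1-\tau'}\Big)^q=\frac{\tau'}{\tau}<1. \tag{10}$$

### 5.1. The round

Two groups follow one track of length two. In each round the leading group is called $C$ and the other is called $P$. They exchange names at the end of the round. There are also three crossing tracks, $H$, $S$ and $Q$. A round has the following stages.

| Stage | Number of steps | Stopped by | Crossing indices |
|---|---|---|---|
| (a) | $1$ | $C$ | $H$, at $z=Z_1$ |
| (b) | $j$ | $C$ | none |
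| (c) | $1$ | $C$, at $z=w$ | those just reset, at $z=\Omega w$ |
| (d) | $n_0$ | $H$ | none |
| (e) | $1$ | $C$ | $H$, at $z=Z_2$ |
| (f) | $l$ | $H$ | none |
| (g) | $1$ | $S$, at $z=1-\varepsilon$ | $H$ at $z_\sharp$; indices of $S$ and $Q$ at larger $z$ |

The last step of (b) is the *reset step*. There $H$, and one index from each copy of $S$ and $Q$, has $z=1/p$.

We normalize (g) to have length one. At that step $C$ has $z=\zeta$ and $P$ has $z=\zeta_P<1/p$. The groups are stable only for $\zeta$ in a narrow interval. Tracks $H$ and $S$ serve to place step (g) in this interval, and $Q$ makes the line search stop there.

### 5.2. The limiting round

Consider first the limit $l,Z_1,Z_2\to\infty$ and $\varepsilon\to0$. Steps (a) and (e) become plain, and stage (d) has no effect on the groups. Stage (f) has the steplengths $\ldots,\tau\rho^{-2},\tau\rho^{-1}$. Pulling the value $z$ back from (g) through (f) gives

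$$E(z)=\lim_{l\to\infty}\tau^{-1}\rho^l\varphi^{\circ l}(\tau z),\qquad \varphi(z)=F(z/\rho).$$

The fixed point $0$ of $\varphi$ has derivative $1/\rho$ and attracts $[0,\tau\Omega)$. Koenigs' theorem [9, Section 8] states that the normalized iterates of an analytic map near such a fixed point converge locally uniformly to an analytic coordinate. It follows that $E$ is analytic on $[0,\Omega)$, with $E(0)=0$ and $E'>0$.

Group $C$ begins the round with

$$u=U=E(\zeta)\,\rho^{\,j+2}(1-w)^{-q}.$$

If $u_P/u_C=t\le1$ after (e), let $\Theta(t)$ be this ratio pulled back to the start of the round. The function $\Theta$ is analytic and independent of $\zeta$, and $\Theta'>0$. By (10), $\Theta(t)\le(\tau'/\tau)^jt$.

The track of the groups closes if

$$Rf(\zeta_P)=U,\qquad \Psi:=Rf(\zeta)-U\,\Theta\big(E(\zeta_P)/E(\zeta)\big)=0. \tag{11}$$

Substituting $\zeta_P=F(U/R)$, we regard $\Psi$ as a function of $(\zeta,R)$. Let $\Lambda$ be the product of $|\mu(z)|$ along this track over two rounds.

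**Lemma 5.** *For large $j$, equations (11) have a solution $(\zeta_0,R_0)$ with $\zeta_P<1/p<\zeta_0<1$, at which*

$$\Omega\zeta_0>1,\qquad (p\zeta_0)^\beta>2,\qquad E(1)<\Omega E(\zeta_0), \tag{12}$$

$$R_0^{-2\beta}<\Lambda<1,\qquad \partial\Psi/\partial\zeta\ne0. \tag{13}$$

**Proof.** Eliminating $R$ gives

$$f(\zeta)=f(\zeta_P)\,\Theta\big(E(\zeta_P)/E(\zeta)\big).$$

With $\zeta_P=1/p$, the left side is the larger at $\zeta=1/p$ and the smaller at $\zeta=1$. Let $\zeta_1$ be the largest root between these points. Since $f(\zeta_1)\le f_0(\tau'/\tau)^j$, we have $\zeta_1\to1$ as $j\to\infty$. By (9) we can fix $j$ so that (12) holds throughout $[\zeta_1,1)$.

The right side has positive derivative in $\zeta_P\in(0,1/p]$. So for $\zeta\in[\zeta_1,1)$ there is a unique solution $\zeta_P(\zeta)$, and it is analytic. The corresponding $R(\zeta)$ exceeds one, because $R^2$ is a product of factors $(1-z)^{-q}$.

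At $\zeta_1$ we have $\Lambda=0$. As $\zeta\to1$, we have $\zeta_P\to0$ and $R\to\infty$. Also $\Lambda\to\infty$, since $|\mu(\zeta)|\to\infty$ while the product of the other factors has a positive limit. Hence $R^{-2\beta}<\Lambda<1$ on some interval.

The analytic function $R(\zeta)$ is not constant, so this interval contains a point $\zeta_0$ with $R'(\zeta_0)\neq0$. Since $\partial\Psi/\partial R>0$, we get $\partial\Psi/\partial\zeta\ne0$ there. □

### 5.3. Closing the tracks

**Lemma 6.** *Fix $j$ as in Lemma 5, and fix any $n_0\geq0$. For all large $l$ there is a cycle with the round of Section 5.1. As $l\to\infty$, we have $(\zeta,R)\to(\zeta_0,R_0)$, $\varepsilon\to0$ and $Z_1,Z_2\to\infty$. The crossing factors at step (g) satisfy $\kappa_S\asymp1$, $\kappa_Q\to\infty$ and $\kappa_H/\kappa_Q\to\infty$.*

**Proof.** We treat $\zeta,R,\varepsilon,Z_1,Z_2$ as unknowns, with $(\zeta,R)$ near $(\zeta_0,R_0)$ and with $\varepsilon,1/Z_1,1/Z_2$ small.

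They determine the round backwards from (g). The steplengths in (f) and (d) are fixed by the value of $H$ at (g) and (e), since each of these plain steps divides $u_H$ by $\rho$. We pull $C$ back through those stages. The other steplengths are fixed by the $z$-values of $C$, which are known from (5). This gives the initial value $U$ of $C$. We set $\zeta_P=F(U/R)$ and pull $P$ back through the whole round.

The first equation to be solved says that the initial value of $P$ equals $Rf(\zeta)$. It tends uniformly to $\Psi=0$ in the limit of Section 5.2.

*Waiting paths.* A waiting path is obtained by pulling back indefinitely, either from $z=1/p$ at a reset step or from $z\in[1-\varepsilon_1,1+\varepsilon_1]$ at a step (g). Here $\varepsilon_1>0$ is small and fixed.

These paths exist. For the second kind, (12) allows the pullback through (f) and (e). From there on, both kinds are behind $C$ back to the start of the round. They are therefore behind $P$ in all earlier rounds.

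An index behind $P$ shrinks more slowly than $P$. Hence, with each earlier round, its normalized initial value is multiplied by at most the initial ratio $u_P/u_C\le\tau'/\tau$. The sum of the $z$-values on a waiting path is thus uniformly bounded. They are all at most $1/p$ before the endpoint, so the unnormalized $u$ changes by a bounded factor along the whole path. Consequently,

$$u\asymp R^{-i}\quad\text{on a waiting path that ends } i \text{ rounds after the current one.} \tag{14}$$

The constants here and below are uniform in the unknowns, in $l$ and in $i$.

*Track H* has length one. It crosses at (c), (e), (g) and (a), with factors $\kappa_H$, $1/\kappa_H$, $\kappa_H$ and $1/\kappa_H$. After (a) it must lie on the waiting path to the reset step of the same round. By (4), each crossing prescribes a value of $\kappa_H$. These four values are continuous in the unknowns and have the respective orders

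$$Z_2,\qquad Z_2^p\rho^{-l},\qquad Z_1\varepsilon^{-q},\qquad Z_1^p. \tag{15}$$

Their equality gives three more equations.

*Track S* is reset and then crosses at (c) with factor $1/\kappa_S$. We choose $\kappa_S\asymp1$ so that it joins the waiting path to $z=1-\varepsilon$ at step (g) of the same round. It stops that step.

It is then required to lie on the waiting path to $z=1+\varepsilon_S$ at step (g), $J$ rounds later. There it crosses and joins the waiting path to a reset step, a fixed large number of rounds later. By (14), this last condition defines $\varepsilon_S\in(0,\varepsilon_1)$ continuously, with $\varepsilon_S$ bounded away from zero. The remaining requirement is our fifth equation. It equates $f(1-\varepsilon)\asymp\varepsilon^q$ with a continuous function of order $R^{-J}$.

*Solving the equations.* Put $L=l\log\rho$, and let $J$ be the integer nearest to $L/(p\log R_0)$. After taking logarithms and eliminating, the last four equations read

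$$\log Z_2=\frac Lq+O(1),\qquad \log Z_1=\frac L{pq}+O(1),\qquad \log\varepsilon=-\frac L{pq}+O(1),$$

$$\log R=\frac{L/p+O(1)}{J}=\log R_0+O(1/l).$$

All the error terms are continuous in the unknowns.

Consider the box in which the first three logarithms are within $l^{1/2}$ of their leading terms, $|\log(R/R_0)|\le l^{-1/2}$, and $|\zeta-\zeta_0|\le\delta$. Fix any small $\delta$. For large $l$, the defect of each of the five equations has opposite signs on the corresponding pair of faces; for the first equation this follows from (13). The Poincaré–Miranda theorem [7] states that continuous functions with this sign property have a common zero in the box. Since $\delta$ is arbitrary, we may arrange that $\zeta\to\zeta_0$.

*Track Q* is reset and then crosses at (c) with factor $1/\kappa_Q$. It joins the waiting path to $z=1+\varepsilon_Q$ at step (g), $\lfloor J/2\rfloor$ rounds later. This defines $\kappa_Q\asymp R^{J/2}$ continuously in $\varepsilon_Q\in[0,\varepsilon_1]$.

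After crossing there, it must join the waiting path to the next reset step. So $\kappa_Qf(1+\varepsilon_Q)$ must equal a given number of order one. The intermediate value theorem gives a solution, and $\varepsilon_Q\asymp\varepsilon^{1/2}$.

Since $z_\sharp-1\asymp\varepsilon$ is much smaller than $\varepsilon_Q$ and $\varepsilon_S$, the index $H$ does attain $z_\sharp$ at (g). Thus (5) holds at every step. Finally, $\kappa_Q\asymp\varepsilon^{-q/2}$, and $\kappa_H\asymp\varepsilon^{-p}$ by (15). □

### 5.4. Slopes and stability

**Lemma 7.** *If $p>1$ and $\tau\ge2/(p+1)$, then $(p,\tau)$ fails in some dimension.*

**Proof.** We turn the cycle of Lemma 6 into a trap. We are still free to choose $n_0$, the members of the groups, and the number of copies of $Q$. All limits refer to $l\to\infty$. Note that $c|r|^p=c^{-1/q}u^\beta$.

*Slopes.* By (9), choose $\gamma$ with $\Omega^\beta<\gamma<\frac23(\tau/\tau')^\beta$. Put

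$$c_H=\frac2{1+\kappa_H},\qquad c_Q=\frac2{1+\kappa_Q},\qquad M=2c_H^{-1/q}\to\infty.$$

Give each group two guards with $c=(3\gamma)^{-q}c_H$. Give it also $N$ guarded members with $c=c_B\in(2,3)$, where $Nc_B^{1-1/q}\sim\gamma M$. Two rounds multiply $|r|^p$ on a group by $R^{-2\beta}$, so (13) permits guards. Condition (T1) holds.

Take one copy each of $H$ and $S$, and $N_Q$ copies of $Q$, where

$$2N_Qc_Q^{-1/q}\sim\big(\gamma(\zeta^\beta+\zeta_P^\beta)-1\big)M. \tag{16}$$

The right side is positive by (12), and such integers exist because $\kappa_H/\kappa_Q\to\infty$.

We measure slopes in units of $M$. The two groups contribute $-\Gamma+o(1)$, where $\Gamma=\gamma(u_C^\beta+u_P^\beta)$. The ratio $u_P/u_C$ increases during the round to $\zeta_P/\zeta$. So (12) gives

$$\gamma u_C^\beta<\Gamma<\tfrac32\gamma u_C^\beta.$$

By (14), the sum of $u^\beta$ over a copy of $S$ or $Q$ is bounded. Hence $S$ contributes $o(1)$. Apart from its crossing at (g), $Q$ contributes $O(c_Q+c_Q^{1/q})=o(1)$.

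In stage (b), $H$ contributes $o(1)$. When its breakpoint has been passed, it contributes

$$\Pi=c_H(2-c_H)|r_H|^p/M.$$

This equals $(1+o(1))u_H^\beta$ at (c), (f) and (g). We now check (T2) stage by stage.

- At (a), $\Pi\to0$, because the preceding step multiplied $|r_H|$ by $O(\varepsilon)$. Stage (b) is plain. At (c), $\Pi\sim\Omega^\beta u_C^\beta<\Gamma$. So $\Sigma<0$ in these stages.
- After (c), $\Pi$ has a finite positive limit. Each step of (d) multiplies it by $(1-\tau)^p$ and changes $\Gamma$ by $o(1)$. Let $n_0$ be the least number of steps that brings the limit of $\Pi$ below that of $\Gamma$, changing $\gamma$ slightly to exclude equality. These limits do not depend on $n_0$. Then $H$ satisfies (T2) throughout (d), and $\Sigma<0$ at (e).
- At every step stopped by $C$, the jump of a guard is $3\gamma u_C^\beta>2\Gamma$. So the guards satisfy (T2).
- In (f) we have $u_H/u_C\ge\tau/\tau'$. So $\Pi-\Gamma$ is positive and bounded away from zero, and $H$ satisfies (T2).
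- At (g), (16) makes the slope $o(1)$ in units of $M$.

It remains to adjust the slope at (g). We change $Nc_B^{1-1/q}$ by $o(M)$, which preserves the other inequalities, so that $-\Sigma$ lies strictly between zero and the jump of the stopping index of $S$.

If $p\ne2$, this is possible because $Nc_B^{1-1/q}$ takes all large real values. If $p=2$, changing $N$ by one changes $\Sigma$ by $\zeta^2+\zeta_P^2<\frac54$. In this case $f(\Omega w)/f(w)=\Omega^2\tau/(1-\tau)>1$. Since $S$ lands behind $C$ at (c), its crossing factor there is less than one. Its coefficient $c$ at (g) is therefore less than one, and its jump exceeds $2(1-\varepsilon)^2>\frac54$. So a suitable $N$ exists, and (T2) is proved.

*Stability.* In (7), two rounds multiply the spread of $y$ within a group by $\Lambda<1$. These spreads contribute only geometrically decaying terms, so we may treat each group as one index.

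Let $\bar a$ be the value of $y_C$ after (a). Then $a=y_C=\bar a$ throughout (b), and the reset indices acquire $y=\bar a$. Only these indices and $C$ determine the remaining steps of the round. Hence $a=\bar a$ until the round ends.

The next round therefore begins, after the exchange of names, with $y_P=y_H=\bar a$. Its step (a) multiplies $y_C-y_P$ by

$$\omega\mu(z_C)+(1-\omega)\mu(z_P),\qquad \omega=(1-\tau)/Z_1\to0.$$

This factor has a limit in $(0,1)$. Each later step of the round multiplies $y_C-y_P$ by $\mu(z_P)\in(0,1)$. So this difference decays geometrically, and with it the increments of $a$. All other indices are reset periodically, and (T3) follows as in Lemma 3. Apply Lemma 1. □

## 6. Failure of global convergence

Lemmas 2, 3, 4 and 7 cover all parameter values and give the main result.

**Theorem 8.** *Let $p>0$, $p\ne1$, and $0<\tau<1$. There are an integer $n$ and a nonempty open set of primal and dual nondegenerate problems (1), with $m=n+2$, on each of which Algorithm $(p,\tau)$ converges to a nonoptimal vertex from every start in a neighbourhood of the least squares solution. One can take $n=2$ if $p<1$ and $\tau<\frac12$, and $n=3$ if $p>1$ and $\tau<2/(p+1)$.* □

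For $p=1$ and any $\tau\in(0,1)$, Coleman and Li prove convergence to the solution of every nondegenerate problem from every start with no zero residual [4, Theorems 14 and 16]. Together with their result we obtain the following.

**Corollary 9.** *Fix $p>0$ and $\tau\in(0,1)$. Algorithm $(p,\tau)$ is globally convergent on all nondegenerate problems if and only if $p=1$. The same equivalence holds if, in each dimension, convergence is required only for almost every problem and almost every start.* □

## 7. Conclusions

One reason for choosing the square root in [4] was that it connects smoothly with a Newton process. We have shown that, among positive powers and with this line search, it is also forced by global convergence of the first-order method.

The local model explains why. When $p=1$, the breakpoints near a vertex are approximately $1/c_i$, whatever the sizes of the residuals. A residual with $c_i>2$, whose sign ought to change, is therefore reached before any residual that could stop the search. For every other exponent the order of the breakpoints depends on the sizes of the residuals, and such a residual can remain uncrossed forever. This confirms the suspicion expressed in [4] that the customary scaling obstructs crossing.

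Our results concern exact arithmetic and a fixed $\tau$, and they do not address the hybrid Algorithm 2 of [4]. We have not estimated the size of the open sets, and the dimensions in Lemmas 3 and 7 may be very large. The smallest dimension in which the customary scaling fails for $\tau$ near one remains to be determined.
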